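\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sequential Isotonic L2 Regression with an Optimized Quantizer: Log-Squared Time for Ordered Scores, Hardness for Unordered Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantized isotonic L2 regression in which the $K$ output levels are optimized together with the mapping after every sample. With fixed levels, the order in which the scores arrive is known to cost only a logarithmic factor. We show that with optimized levels the order is decisive. For ordered scores, we maintain an exact optimum of $N$ samples in $O(K\log^2N)$ worst-case time per sample, where dynamic programming takes linear time. If scores may arrive at both ends of the observed range, three levels already require $N^{1/2-o(1)}$ amortized time under the Online Matrix-Vector hypothesis. For arbitrary order and a sufficiently large constant $K$, recomputation from scratch is essentially optimal under the Orthogonal Vectors hypothesis.
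\end{abstract}

\section{Introduction}

A classifier or a forecaster can rank its inputs well and still give poor estimates of the target. The usual remedy is a calibration map fitted after training. A sigmoid \cite{platt} is compact, but its shape is rigid. Binning \cite{binning} is flexible, but the bins have to be chosen. Isotonic regression \cite{zadrozny} assumes only monotonicity and is solved by the pool adjacent violators algorithm (PAVA) \cite{ayer}. However, it may have as many distinct outputs as there are samples.

Gokcesu and Gokcesu \cite{source} restrict the outputs to a given set $\mathcal Q$ of $K$ levels. They show that rounding the isotonic fit onto $\mathcal Q$ is optimal. They update this mapping in $O(K)$ time per sample when the scores arrive in order, and in $O(K\log N)$ time when they do not. The unquantized fit is a convex hull, which can be maintained in $O(\log^2N)$ time in any order \cite{ovl,tatti}. In both problems, the order of arrival matters little.

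A set $\mathcal Q$ chosen before the data are seen may waste most of its levels. We therefore ask whether fast sequential updates survive when only the \emph{number} of levels is prescribed. The batch version is called reduced isotonic regression \cite{schell}. Haiminen, Gionis and Laasonen \cite{haiminen} reduce it to clustering the PAVA groups. Hardwick and Stout \cite{hardwick} solve it in $O(KN)$ time on sorted scores by matrix searching, as Wu \cite{wu} does for scalar quantization. Chi and Lian \cite{chi} obtain $O(N\log N)$ for the clustering step with any $K$. Used sequentially, these methods take at least linear time per sample.

Faster updates are known for favorable inputs. If the targets as well as the scores arrive in increasing order, no groups are ever pooled, and online matrix searching \cite{larmore} takes $O(K)$ amortized time. Pooling breaks the monotonicity on which that method relies. Functional pruning \cite{rigaill,hocking,focus} accepts arbitrary targets with ordered scores and is fast on typical data. It scans all surviving candidates, of which there can be linearly many. Even for ordered scores, we know of no earlier sublinear worst-case bound for $K\geq3$ and of no polylogarithmic one for $K=2$.

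We give an $O(K\log^2N)$ worst-case bound for ordered scores. We then show, under standard hypotheses, that for every $K\geq3$ no comparable bound exists once scores may also arrive at the lower end.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:search} reduces one step of the optimization to a search among parabolas and solves that search in logarithmic time. Section~\ref{sec:ordered} presents the sequential algorithm (Theorem~\ref{thm:ordered}). Section~\ref{sec:hard} proves the lower bounds for two-sided and arbitrary arrival (Theorems~\ref{thm:omv} and~\ref{thm:ov}).

\section{Problem Definition}\label{sec:prob}

Sample $n$ consists of a score $x_n\in\mathbb R$, a target $y_n\in\mathbb R$ and a weight $\alpha_n>0$. All means below are weighted means of targets.

\begin{definition}\label{def:problem}
Let $\Omega_K$ be the class of nondecreasing functions from $\mathbb R$ to $\mathbb R$ that take at most $K$ values. The optimal loss after $N$ samples is
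\begin{align}
L_K=\min_{C\in\Omega_K}\sum_{n=1}^N\alpha_n(y_n-C(x_n))^2.
\end{align}
\end{definition}

This is the objective of \cite{source}, minimized also over all $\mathcal Q$ with $|\mathcal Q|\leq K$. Our goal is to report $L_K$ and the levels and thresholds of a minimizer after every sample.

\begin{definition}
A stream is \emph{ordered} if every score is at least as large as all earlier ones. It is \emph{two-sided} if every score is either at least as large as all earlier ones or at most as large as all of them. The targets are unrestricted in both cases.
\end{definition}

Our algorithm counts arithmetic operations and comparisons at unit cost. Our lower bounds concern the word RAM, with constant $K$ and integer inputs of $O(\log N)$ bits. On such inputs the algorithm uses only rationals of $O(\log N)$ bits, so its bound holds in that model too.

\section{From an Optimal Quantizer to a Search among Parabolas}\label{sec:search}

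\subsection{Optimal Mapping with Free Levels}

The \emph{cumulative points} are $(0,0)$ and, for every observed score $x$, the point $\sum_{n:x_n\leq x}(\alpha_n,\alpha_ny_n)$. Let $V_i=(W_i,S_i)$, $0\leq i\leq I$, be the vertices of their lower convex hull from left to right. Points in the interior of an edge are not vertices. The samples between $V_{i-1}$ and $V_i$ form the $i$th PAVA group. Its mean is the slope of that edge, so the group means increase.

Set $G_k(0)=0$ for all $k$. For $i\geq1$, set $G_1(i)=S_i^2/W_i$ and, for $k\geq2$,
\begin{align}
G_k(i)=\max_{0\leq j<i}\left[G_{k-1}(j)+\frac{(S_i-S_j)^2}{W_i-W_j}\right].\label{eq:dp}
\end{align}
The next lemma is known \cite{haiminen,hardwick}. We include a proof by the rounding property of \cite{source}.

\begin{lemma}\label{lem:groups}
Some minimizer for Definition~\ref{def:problem} is constant on every group, and $L_K=\sum_n\alpha_ny_n^2-G_K(I)$. The maximizers in \eqref{eq:dp} give the thresholds of such a minimizer, and the means between them give its levels.
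\begin{proof}
Let $\theta_n$ be the mean of the group of sample $n$, and let $z_n=C(x_n)$ for a nondecreasing $C$. Taken in score order, the partial sums of $\alpha_n(y_n-\theta_n)$ are the heights of the cumulative points above the hull. They are nonnegative, and they vanish at the vertices. Summation by parts gives $\sum_n\alpha_n(y_n-\theta_n)z_n\leq0$, with equality if $z$ is constant on groups. Therefore
\begin{multline*}
\sum_n\alpha_n(y_n-z_n)^2\\
\geq\sum_n\alpha_n(y_n-\theta_n)^2+\sum_n\alpha_n(\theta_n-z_n)^2,
\end{multline*}
again with equality if $z$ is constant on groups.

Given $C\in\Omega_K$, round each $\theta_n$ to the nearest value of $C$, breaking ties downward. The result is monotone and constant on groups, and its loss is no larger. It thus suffices to partition the groups into at most $K$ consecutive runs. The best value on a run is its mean, and these means increase. The resulting loss is $\sum_n\alpha_ny_n^2$ minus the sum of $(S_i-S_j)^2/(W_i-W_j)$ over the runs $(j,i]$. Recurrence \eqref{eq:dp} maximizes that sum.
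\end{proof}
\end{lemma}

\subsection{Visibility of the Candidates}

We isolate the maximization in \eqref{eq:dp}. Fix $m$ triples $(W_j,S_j,g_j)$ with distinct $W_j$, and let $W_*=\max_jW_j$. A \emph{query} is a pair $(W,S)$ with $W>W_*$. It asks for an index $j$ that maximizes
\begin{align}
f_j(W,S)=g_j+\frac{(S-S_j)^2}{W-W_j}.
\end{align}
As in functional pruning \cite{rigaill}, we make the last level $q$ a variable. With $h_j(q)=g_j-2qS_j+q^2W_j$, we have
\begin{align}
f_j(W,S)=\max_{q\in\mathbb R}\,[h_j(q)+2qS-q^2W].
\end{align}
Two of the parabolas $h_j$ meet at most twice. Hence their upper envelope has at most $2m-1$ pieces and can be computed in $O(m\log 2m)$ time \cite{ds}. Number the pieces from left to right. Let piece $a$ belong to $h_{j(a)}$ and lie over the closed interval $J_a$. Define
\begin{align}
\phi_a(W,S)=\max_{q\in J_a}\,[h_{j(a)}(q)+2qS-q^2W].\label{eq:phi}
\end{align}
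The maximizer is the point of $J_a$ nearest to $(S-S_{j(a)})/(W-W_{j(a)})$, so $\phi_a$ is continuous. We have $\max_a\phi_a=\max_jf_j$ and $\phi_a\leq f_{j(a)}$. Thus a maximizing piece answers the query.

\begin{lemma}\label{lem:cross}
If $a<b$, then $\phi_b(W,S)-\phi_a(W,S)$ is nondecreasing in $S$.
\begin{proof}
Let $S<S'$. Let $q_b$ attain $\phi_b(W,S)$ and let $q_a$ attain $\phi_a(W,S')$. From $S$ to $S'$, the function $\phi_b$ changes by at least $2q_b(S'-S)$, and $\phi_a$ changes by at most $2q_a(S'-S)$. The claim follows from $q_a\leq q_b$.
\end{proof}
\end{lemma}

For $a<b<c$, say that $b$ is \emph{visible at $W$ between $a$ and $c$} if there is an $S$ with
\begin{align}
\phi_b(W,S)>\max\{\phi_a(W,S),\phi_c(W,S)\}.\label{eq:visible}
\end{align}
The key fact is that visibility changes at most once as $W$ grows.

\begin{lemma}\label{lem:visible}
There is a number $\tau(a,b,c)\in[W_*,\infty]$ such that $b$ is visible at $W>W_*$ between $a$ and $c$ if and only if $W>\tau(a,b,c)$.
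\begin{proof}
Suppose \eqref{eq:visible} holds, and let $q_b$ attain $\phi_b(W,S)$. For $t>0$, move the query to $(W+t,S+tq_b)$. This adds
\begin{align*}
t(2qq_b-q^2)=tq_b^2-t(q-q_b)^2
\end{align*}
to the bracket in \eqref{eq:phi}. So $\phi_b$ increases by $tq_b^2$, while $\phi_a$ and $\phi_c$ increase by at most that much. Hence $b$ is visible at $W+t$. The set of $W$ at which $b$ is visible is therefore upward closed, and it is open by continuity.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:unimodal}
Take an increasing list of pieces in which every interior piece is visible at $W$ between its two neighbors. For every $S$ and any consecutive pieces $a,b,c$ of the list, $\phi_a(W,S)\geq\phi_b(W,S)$ implies $\phi_b(W,S)>\phi_c(W,S)$.
\begin{proof}
Let \eqref{eq:visible} hold at $(W,S_0)$. By Lemma~\ref{lem:cross} for $a,b$, the assumption forces $S<S_0$. By the same lemma for $b,c$, the difference $\phi_c-\phi_b$ at $S$ is at most its value at $S_0$, which is negative.
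\end{proof}
\end{lemma}

In such a list, binary search finds the first consecutive pair $(a,b)$ with $\phi_a\geq\phi_b$, and $a$ is a maximizer. If there is no such pair, the last piece is a maximizer.

\subsection{Logarithmic Time Search}

We precompute a suitable list for every $W$.

\begin{enumerate}
\item Let $\mathcal L_0$ be the list of all pieces, and set $t=0$.
\item WHILE $\mathcal L_t$ has an interior piece, select the one whose threshold $\tau$ with respect to its current neighbors is largest. Call this threshold $\tau_t$. Delete the piece to obtain $\mathcal L_{t+1}$, and increase $t$ by one.
\item To answer $(W,S)$, take the first $t$ with $\tau_t<W$ and do a binary search in $\mathcal L_t$. If there is no such $t$, use the final list.
\end{enumerate}

\begin{proposition}\label{prop:static}
This structure answers every query correctly in $O(\log 2m)$ time. It is built deterministically in $O(m\log 2m)$ time and $O(m)$ space.
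\begin{proof}
Let $\mathcal L_t$ be the selected list. Every earlier deletion had a threshold of at least $W$. By Lemma~\ref{lem:visible}, the deleted piece was no better at $(W,S)$ than one of its two neighbors at that time. Thus no earlier deletion changed the maximum. All thresholds in $\mathcal L_t$ are less than $W$, so Lemma~\ref{lem:unimodal} applies.

A deletion changes at most two thresholds, so a heap implements Step 2 in $O(m\log2m)$ time. We find the index $t$ by binary search in the prefix minima of $\tau_0,\tau_1,\ldots$. We store the consecutive pairs of the lists in a persistent search tree \cite{sarnak}. Such a tree takes logarithmic time and constant amortized space per change, and every past version can be searched in logarithmic time. A deletion removes two pairs and inserts one.

It remains to compare breakpoints, thresholds and values of $\phi$. A piece is determined by at most three triples and a choice of roots. Each comparison is therefore one of finitely many first-order formulas over the reals in a bounded number of input values. By quantifier elimination \cite{bpr}, it is a fixed Boolean combination of polynomial sign tests, and it takes $O(1)$ operations.
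\end{proof}
\end{proposition}

\begin{remark}
The closed epigraphs of the $f_j$ are translates of one quadratic cone. Up to a linear change of coordinates, their intersection is the body that defines a farthest-site Voronoi diagram of discs \cite{rappaport}. Proposition~\ref{prop:static} can be read as point location by persistence \cite{sarnak} in a different projection of this body.
\end{remark}

\section{A Log-Squared Time Algorithm for Ordered Scores}\label{sec:ordered}

With ordered scores, PAVA keeps the hull on a stack. The values $G_k(j)$ depend only on $V_0,\ldots,V_j$, so they remain valid as long as $V_j$ stays on the stack. We store them with $V_j$, together with pointers to their maximizers. The last cumulative point $P=(W,S)$ is kept off the stack until a larger score arrives, because a tied score can still move it.

We adapt the logarithmic method \cite{bentley} with background construction \cite{ovlworst}. The \emph{block} $(h,a)$ consists of the stack positions $a2^h,\ldots,(a+1)2^h-1$. It is \emph{present} if all these positions are occupied. For a present block and each $k<K$, we build the structure of Proposition~\ref{prop:static} with $g_j=G_k(j)$. We divide this work into $2^h$ \emph{shares} of $O(K(h+1))$ operations each. The block is \emph{finished} when all its shares are done. Its work is discarded when its last position is popped.

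\begin{enumerate}
\item Start with $V_0=(0,0)$ on the stack, with its one-element block finished, and with $P=(0,0)$.
\item Receive $(x,y,\alpha)$. IF there is a previous score and $x$ exceeds it, keep only the lowest $p$ stack entries, where $p$ was found for the previous sample. Push $P$ with its values and pointers, and then do one share for every unfinished present block.\label{step:receive}
\item Set $P\leftarrow P+(\alpha,\alpha y)$. Find the largest $p$, at most the stack size, such that $p=1$ or $P$ lies strictly above the line through $V_{p-2}$ and $V_{p-1}$.\label{step:tangent}
\item Partition the positions $0,\ldots,p-1$ into finished blocks as in Lemma~\ref{lem:cover} below.
\item Set the value $G_1$ of $P$ to $S^2/W$, with a pointer to $V_0$. For $2\leq k\leq K$, query the structure for $G_{k-1}$ in each of these blocks at $(W,S)$. The best answer gives the value $G_k$ of $P$ and its pointer.\label{step:query}
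\item Follow the pointers from $P$ to report the levels and thresholds, report the loss, and return to Step~\ref{step:receive}.
\end{enumerate}

\subsection{Complexity analysis}

\begin{lemma}\label{lem:finished}
If block $(h,a+1)$ is present, then block $(h,a)$ is finished. Every present block with $h=0$ is finished after Step~\ref{step:receive}.
\begin{proof}
The $2^h$ current entries of $(h,a+1)$ were all pushed after the current last entry of $(h,a)$. Each push did a share for $(h,a)$ unless that block was already finished. A block with $h=0$ has only one share, which is done at its own push.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:cover}
Every prefix of the stack can be partitioned into $O(\log N)$ finished blocks in $O(\log N)$ time.
\begin{proof}
Proceed from position $0$. While $\rho\geq2$ positions of the prefix remain, take the next $2^h$ of them, where $2^{h+1}\leq\rho<2^{h+2}$. Take the last position alone. The sizes are nonincreasing powers of two, so each set taken is a block. Except for the last one, each is followed within the prefix by a block of the same size. All are therefore finished by Lemma~\ref{lem:finished}. The loop uses each size at most twice.
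\end{proof}
\end{lemma}

\begin{theorem}\label{thm:ordered}
On every ordered stream, the algorithm reports $L_K$ and an optimal mapping after the $N$th sample in $O(K\log^2N)$ worst-case time. It is deterministic and uses $O(KN\log N)$ space.
\begin{proof}
By induction, the stack holds the lower hull of all cumulative points except $P$. Since $P$ lies to their right, the full lower hull is $V_0,\ldots,V_{p-1},P$. By Proposition~\ref{prop:static}, Step~\ref{step:query} evaluates \eqref{eq:dp} at its last vertex. Lemma~\ref{lem:groups} gives optimality.

The heights at $W$ of the lines through successive stack edges increase, so Step~\ref{step:tangent} is a binary search, as in \cite{preparata}. We keep the stack in an array and give every block its own reusable memory. Popping any number of entries then only resets the stack size and one counter for each $h$.

By Lemma~\ref{lem:finished}, at most one block is unfinished for each $h$. A push thus costs $\sum_hO(K(h+1))=O(K\log^2N)$. By Lemma~\ref{lem:cover}, Step~\ref{step:query} makes $O(K\log N)$ queries of cost $O(\log N)$. Reporting takes $O(K)$ time. For each $h$, the blocks occupy $O(KN)$ space.
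\end{proof}
\end{theorem}

\begin{remark}
If we pay a penalty $\lambda\geq0$ per level instead of bounding the number of levels, \eqref{eq:dp} becomes a single recurrence with $g_j=G(j)-\lambda$. The same algorithm maintains the optimal penalized loss in $O(\log^2N)$ time, however many levels are used.
\end{remark}

\begin{remark}
Take $x_n=n$, unit weights and $K=2$, and run the algorithm on both $y$ and $-y$. A fit with two pieces is either nondecreasing or nonincreasing. So the larger of the two values of $G_2-G_1$ is the Gaussian likelihood ratio statistic for one change between unknown means. FOCuS \cite{focus} evaluates this statistic by scanning the hull. Theorem~\ref{thm:ordered} evaluates it in $O(\log^2N)$ time on every input.
\end{remark}

\section{Hardness of Truly Sequential Optimization}\label{sec:hard}

We use two hypotheses, both for randomized algorithms with error probability at most $1/3$.

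\begin{definition}[Online Matrix-Vector hypothesis, OMv \cite{omv}]
An $m\times m$ Boolean matrix is given, followed by $m$ Boolean vectors. Each Boolean matrix-vector product must be reported before the next vector arrives. The hypothesis is that this cannot be done in total time $O(m^{3-\varepsilon})$ for any $\varepsilon>0$.
\end{definition}

\begin{definition}[Orthogonal Vectors hypothesis, OV]
Two sets of $m$ vectors in $\{0,1\}^{c\log m}$ are given, and we ask whether some vector of the first is orthogonal to some vector of the second. The hypothesis is that for every $\varepsilon>0$ there is a $c$ for which this cannot be decided in $O(m^{2-\varepsilon})$ time.
\end{definition}

OV follows from the randomized Strong Exponential Time Hypothesis \cite{williams,ipz}.

The bounds below hold for algorithms that only report $L_K$ within additive error $1$ after each sample, and that succeed on each fixed stream with probability $2/3$. They also cover algorithms that report an optimal mapping, since its thresholds determine $L_K$ in $O(K\log N)$ time from a tree of prefix sums. The thresholds can in turn be found with $O(K\log N)$ evaluations of the mapping. In this section, the constants in $O(\cdot)$ may depend on $K$.

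\subsection{From Shifted Tables to an Optimal Quantizer}

Fix $K\geq3$, let $r=K-1$, and let $U$ be a large integer. We are given \emph{tables}
\begin{align*}
A_j:\{0,\ldots,\ell_j\}\to\{0,\ldots,U\},\qquad 1\leq j\leq r,
\end{align*}
with $\ell_j\leq U$, and integer \emph{shifts} $d_1,\ldots,d_{r-1}\in[-U,U]$. A tuple $(i_1,\ldots,i_r)$ with $0\leq i_j\leq\ell_j$ is \emph{aligned} if $i_j-i_{j+1}=d_j$ for all $j<r$. We assume that an aligned tuple exists, and we want
\begin{align}
D=\min_{(i_1,\ldots,i_r)\text{ aligned}}\ \sum_{j=1}^rA_j(i_j).
\end{align}

We will make the $j$th threshold of the mapping select $i_j$. A free level depends on the thresholds on both of its sides, and this couples them. We tune the coupling into a quadratic penalty for misalignment. Quadratic terms that force indices to agree also appear in lower bounds for planar shortest paths \cite{abboudplanar}.

Set
\begin{gather*}
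M=M_1=\cdots=M_r=KU,\\
M_K=U^5M,\qquad \Lambda=U^3M_K.
\end{gather*}
Let $c_1=3M$, $c_r=2M+M_K$, and $c_j=4M$ for $1<j<r$. With $d_0=d_r=0$, define $b_1=Md_1$ and
\begin{align}
b_{j+1}=M(d_j-d_{j-1})-b_j,\qquad 1\leq j\leq r.\label{eq:b}
\end{align}
Let $\beta_k=b_k/M_k$. Then $\beta_k=O(U)$, and $\Lambda\beta_k$ is an integer.

An \emph{anchor} is a run of consecutive scores in which every prefix has a mean at least as large as the mean of the whole run. In particular, the samples at a single score form an anchor.

\begin{definition}\label{def:encode}
A data set \emph{encodes} the tables and shifts if it consists, in score order, of anchor $1$, segment $1$, anchor $2$, \ldots, segment $r$, anchor $K$, with the following properties.

Segment $j$ has $\ell_j$ samples of unit weight at distinct scores. Its $i$th target is $(2j+1)\Lambda+e_{j,i}$, where
\begin{align}
e_{j,i}=\frac{c_j(2i-1)+A_j(i)-A_j(i-1)}{4\Lambda}.\label{eq:e}
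\end{align}
The total weight $H_k$ of anchor $k$ and its \emph{residual} $R_k=\sum\alpha_n(y_n-2k\Lambda)$ satisfy, with $\ell_0=0$,
\begin{align}
R_k&=\Lambda(\beta_k+\ell_{k-1}),\label{eq:R}\\
\Lambda^2/H_k&=M_k+O(U^{-3}).\label{eq:H}
\end{align}
\end{definition}

The tables enter only through the segments and their lengths, and the shifts enter only through the residuals. Let $\Gamma_0$ be the loss of assigning $2k\Lambda$ to anchor $k$ and to the segment preceding it, for every $k$. Put
\begin{align*}
\Gamma=\Gamma_0-\sum_{j=1}^rA_j(0)-\sum_{k=1}^KM_k\beta_k^2-M\sum_{j=1}^{r-1}d_j^2.
\end{align*}
We can compute $\Gamma$ in $O(1)$ time from the sums of $\alpha$, $\alpha y$ and $\alpha y^2$ over each anchor and segment.

\begin{lemma}\label{lem:gadget}
Every encoding satisfies $L_K=\Gamma+D+O(1/U)$.
\begin{proof}
We first show that each anchor receives its own level. A cumulative point strictly inside an anchor lies on or above the chord joining the ends of that anchor, so it is not a hull vertex. By Lemma~\ref{lem:groups}, some optimal mapping is constant on every anchor.

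Both $e_{j,i}$ and $R_k/H_k$ are $O(UM_K/\Lambda)=O(U^{-2})$. In particular, anchor $k$ has mean $2k\Lambda+O(U^{-2})$. Let $Z$ be the total squared error of the anchors about their own means. If two anchors share a level, one of them is at distance at least $\Lambda/2$ from it. Since $H_k\geq\Lambda^2/(2M_K)$, the loss is then at least $Z+\Lambda^4/(8M_K)$. Assigning the mean of each anchor to it and to the segment following it costs only $Z+O(U\Lambda^2)$, which is smaller.

Hence the $K$ levels belong to the $K$ anchors. By monotonicity, there is a tuple $(i_1,\ldots,i_r)$ such that the first $i_j$ samples of segment $j$ join anchor $j$ and the others join anchor $j+1$.

Next we compute the loss of an arbitrary tuple. Put $i_0=i_K=0$ and $u_k=\beta_k+i_{k-1}+i_k=O(U)$. On the part containing anchor $k$, the sum of $\alpha_n(y_n-2k\Lambda)$ is
\begin{align*}
T_k&=R_k+\Lambda i_k-\Lambda(\ell_{k-1}-i_{k-1})+O(1/U)\\
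&=\Lambda u_k+O(1/U).
\end{align*}
This part has weight $H_k'=H_k+O(U)$. Adding $O(U)$ to $H_k$ changes $\Lambda^2/H_k$ by
\begin{align}
O(UM_K^2/\Lambda^2)=O(U^{-5}),\label{eq:drift}
\end{align}
so $H_k'$ also satisfies \eqref{eq:H}. The mean of the part is thus $2k\Lambda+O(U^{-2})$. These means increase, so every tuple gives a feasible mapping. Moreover,
\begin{align*}
T_k^2/H_k'&=\bigl(u_k+O(1/(U\Lambda))\bigr)^2\bigl(M_k+O(U^{-3})\bigr)\\
&=M_ku_k^2+O(1/U).
\end{align*}

With the levels held at $2k\Lambda$, moving the $i$th sample of segment $j$ to the lower level changes the loss by $(e_{j,i}+\Lambda)^2-(e_{j,i}-\Lambda)^2=4\Lambda e_{j,i}$. These changes telescope by \eqref{eq:e}. Moving level $k$ to the mean of its part then saves $T_k^2/H_k'$. Up to $O(1/U)$, the loss of the tuple is therefore
\begin{align}
\Gamma_0+\sum_{j=1}^r\bigl[c_ji_j^2+A_j(i_j)-A_j(0)\bigr]-\sum_{k=1}^KM_ku_k^2.\label{eq:loss}
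\end{align}
The choice of $c_j$ and the identity $2s^2+2t^2-(s+t)^2=(s-t)^2$ give
\begin{align*}
\sum_{j=1}^rc_ji_j^2-\sum_{k=1}^KM_k(i_{k-1}+i_k)^2=M\sum_{j=1}^{r-1}(i_j-i_{j+1})^2.
\end{align*}
By \eqref{eq:b}, we also have
\begin{align*}
\sum_{k=1}^Kb_k(i_{k-1}+i_k)=M\sum_{j=1}^{r-1}d_j(i_j-i_{j+1}).
\end{align*}
Expanding $u_k^2$ now turns \eqref{eq:loss} into
\begin{align*}
\Gamma+\sum_{j=1}^rA_j(i_j)+M\sum_{j=1}^{r-1}(i_j-i_{j+1}-d_j)^2.
\end{align*}
A tuple that is not aligned pays a penalty of at least $M>rU\geq D$. Hence the minimum of this expression is $\Gamma+D$.
\end{proof}
\end{lemma}

We create anchor $k$ as one sample with target $2k\Lambda$ and integer weight $\Lambda^2/M_k$. To \emph{adjust} it, we add a sample of unit weight and target $2k\Lambda+\rho$ at the same score, choosing $\rho$ so that \eqref{eq:R} holds. By \eqref{eq:drift}, condition \eqref{eq:H} survives $O(U)$ adjustments. Thus at most $K$ new samples change all the shifts.

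All targets in the reductions are multiples of $1/(4\Lambda)$, and all numbers are bounded by a polynomial in $U$. We multiply the targets by $4\Lambda$ before passing them to the algorithm. This makes them integers and multiplies the loss by $16\Lambda^2$. For large $U$, Lemma~\ref{lem:gadget} then recovers the integer $D$ from the reported loss by rounding.

\subsection{Two-Sided Arrival}

If all shifts equal $d$, then \eqref{eq:b} gives $b_1=Md$, $b_K=-Md$ and $b_2=\cdots=b_r=0$. To change $d$, we only adjust the two outer anchors, which a two-sided stream can do. It can also get rid of the last table without deleting any samples.

\begin{lemma}\label{lem:absorb}
Consider an encoding with equal shifts and $\ell_{r-1}>0$, in which anchor $K$ has a single score. We can append one sample of unit weight at a new largest score so that anchor $r$ and everything after it form one anchor with the same residual $R_r$.
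\begin{proof}
Choose the target so that the sum of $\alpha_n(y_n-2r\Lambda)$ over segment $r$, anchor $K$ and the new sample is zero. The enlarged run has the same residual $R_r=\Lambda\ell_{r-1}>0$ and a larger weight. Its mean is therefore below the old mean of anchor $r$.

A proper prefix of the run is either a prefix of the old anchor, or the old anchor followed by scores whose means exceed the old mean. In both cases its mean is at least the old mean.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:omv}
Assume OMv. For every constant $K\geq3$ and every $\varepsilon>0$, no algorithm processes all two-sided streams of $N$ samples in total time $O(N^{3/2-\varepsilon})$.
\begin{proof}
Let $B$ be the matrix, with indices in $\{0,\ldots,m-1\}$. Set $U=rm^2$, $\ell_1=\cdots=\ell_{r-1}=U$ and $\ell_r=m-1$. Define
\begin{align*}
A_1((r-1)am+s)=1-B_{a,s},
\end{align*}
and let all other entries of $A_1,\ldots,A_{r-1}$ be zero. In score order, insert everything from anchor $1$ through anchor $r$. Adjust each anchor for zero shifts as soon as it is created. Then handle each vector $v$ as follows.

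\begin{enumerate}
\item Append segment $r$ for the table $A_r(s)=1-v_s$, followed by a new anchor $K$.
\item For each row $a$, adjust anchors $1$ and $K$ for the common shift $d=am$, and recover $D$.
\item Apply Lemma~\ref{lem:absorb}.
\end{enumerate}

The aligned tuples in Step 2 are $i_j=s+(r-j)am$ with $0\leq s<m$. Hence $D=\min_s(2-B_{a,s}-v_s)$, which is zero exactly when entry $a$ of the Boolean product $Bv$ is one.

We check \eqref{eq:H}. Each anchor receives $O(U)$ adjustments. In addition, anchor $r$ absorbs a weight of $O(\Lambda^2/M_K)$ per vector. Relative to its initial weight $\Lambda^2/M$, the total increase is $O(UM/M_K)=O(U^{-4})$. So $\Lambda^2/H_r$ changes by $O(MU^{-4})=O(U^{-3})$, as required.

The stream is two-sided, has length $N=O(m^2)$, and is generated in $O(m^2)$ time. We may assume $\varepsilon<1/2$. The supposed algorithm would then solve the online matrix-vector problem in $O(m^{3-2\varepsilon})$ time.
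\end{proof}
\end{theorem}

\begin{remark}\label{rem:minplus}
For $K=3$, let $A_1$ be a sequence of $m$ polynomially bounded nonnegative integers, and let $A_2$ be another such sequence reversed. As $d_1$ varies, $D$ runs through their $(\min,+)$-convolution. Thus this convolution reduces to a two-sided stream of $O(m)$ samples. Truly subquadratic algorithms for it were found only recently \cite{avw,chan}. Attaining the exponent of Theorem~\ref{thm:omv} would bring it down to $m^{3/2+o(1)}$ time.
\end{remark}

\subsection{Arbitrary Arrival}

When scores may arrive anywhere, we can adjust all anchors and choose the shifts independently. We combine this with the standard device of splitting the coordinates into short groups and tabulating each group \cite{abbouddynamic}.

\begin{theorem}\label{thm:ov}
Assume OV. For every $\varepsilon>0$, there is a constant $K$ such that no algorithm processes all streams of $N$ samples in total time $O(N^{2-\varepsilon})$.
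\begin{proof}
Suppose that, for some $\varepsilon\in(0,1)$, such an algorithm exists for every $K$. Put $\delta=\varepsilon/4$, and take an OV instance with any constant $c$. Split its coordinates into $r-1=\lceil2c/\delta\rceil$ groups of at most $\delta\log_2m$ coordinates. Set $K=r+1$ and $U=\lceil m^{1+\delta}\rceil$.

Let $a_0,\ldots,a_{m-1}$ be the first set of vectors. Identify a bit pattern $w$ on group $j$ with a nonnegative integer less than $m^\delta$. Set $A_j(wm+s)=0$ if $a_s$ is orthogonal to $w$ on that group, and set it to $1$ otherwise. Let $A_r$ be zero on $\{0,\ldots,m-1\}$. Insert the segments and anchors, which takes $O(U)$ samples.

Let a vector of the second set have patterns $w_1,\ldots,w_{r-1}$, and put $w_r=0$. Adjust the anchors for the shifts $d_j=(w_j-w_{j+1})m$. The aligned tuples are $i_j=w_jm+s$ with $0\leq s<m$. Hence $D=0$ exactly when this vector is orthogonal to some $a_s$.

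Each anchor is adjusted $O(m)$ times, so the stream has length $O(m^{1+\delta})$. Building the tables takes $O(m^{1+\delta}\log m)$ time. Since $(1+\delta)(2-\varepsilon)<2-\varepsilon/2$, we solve the instance in $O(m^{2-\varepsilon/2})$ time. This holds for every $c$, contrary to OV.
\end{proof}
\end{theorem}

Recomputing the optimum after every sample takes $O(KN^2)$ time in total \cite{hardwick}, so the exponent in Theorem~\ref{thm:ov} is tight. Both reductions use polynomially large weights. With unit weights, a weaker polynomial bound remains.

\begin{proposition}
Assume OV. There is a constant $K$ such that no algorithm takes $O(N^{1/35})$ worst-case time per sample, even if all weights equal one.
\begin{proof}
Suppose that such an algorithm exists for every $K$. Divide the first set of vectors into batches of size $\mu=\lfloor m^{1/34}\rfloor$, repeating vectors to fill the last batch. For each batch, use the construction above with $U=\mu^2$ and with coordinate groups of size at most $\log_2\mu$. The number of groups depends only on $c$. Replace each weighted sample by copies of unit weight. Since $\Lambda^2/M=KU^{17}=O(m)$, the encoding has $O(m)$ samples.

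Test each vector of the second set with $K$ adjustments, and then undo the memory writes that they caused. A majority vote over $O(\log m)$ independent copies controls the error probability. The total time is $O((m/\mu)\,m^{1+1/35}\log m)=O(m^{2-1/1190}\log m)$ for every $c$, contrary to OV.
\end{proof}
\end{proposition}

\begin{remark}
The lower bounds need two coupled thresholds and say nothing about $K=2$. For $K=3$, they leave the exponent of the time per sample between $1/2$ and $1$. Remark~\ref{rem:minplus} shows what reaching the lower end would imply.
\end{remark}

In summary, the quantizer can be optimized sequentially in log-squared time per level when the scores are ordered. Under OMv, this ceases to be possible with three or more levels as soon as scores can arrive at both ends.

\begin{thebibliography}{99}

\bibitem{platt} J. Platt, ``Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods,'' in \emph{Advances in Large Margin Classifiers}, 1999.

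\bibitem{binning} B. Zadrozny and C. Elkan, ``Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers,'' in \emph{Proc. ICML}, 2001.

\bibitem{zadrozny} B. Zadrozny and C. Elkan, ``Transforming classifier scores into accurate multiclass probability estimates,'' in \emph{Proc. KDD}, 2002.

\bibitem{ayer} M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman, ``An empirical distribution function for sampling with incomplete information,'' \emph{Ann. Math. Statist.}, 1955.

\bibitem{source} K. Gokcesu and H. Gokcesu, ``A log-linear time sequential optimal calibration algorithm for quantized isotonic L2 regression,'' arXiv:2206.00744, 2022.

\bibitem{ovl} M. H. Overmars and J. van Leeuwen, ``Maintenance of configurations in the plane,'' \emph{J. Comput. Syst. Sci.}, 1981.

\bibitem{tatti} N. Tatti, ``Maintaining AUC and $H$-measure over time,'' arXiv:2112.06160, 2021.

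\bibitem{schell} M. J. Schell and B. Singh, ``The reduced monotonic regression method,'' \emph{J. Amer. Statist. Assoc.}, 1997.

\bibitem{haiminen} N. Haiminen, A. Gionis, and K. Laasonen, ``Algorithms for unimodal segmentation with applications to unimodality detection,'' \emph{Knowl. Inf. Syst.}, 2008.

\bibitem{hardwick} J. Hardwick and Q. F. Stout, ``Optimal reduced isotonic regression,'' arXiv:1412.2844, 2014.

\bibitem{wu} X. Wu, ``Optimal quantization by matrix searching,'' \emph{J. Algorithms}, 1991.

\bibitem{chi} S. Chi and J. Lian, ``A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs,'' arXiv:2611.37194, 2026.

\bibitem{larmore} L. L. Larmore and B. Schieber, ``On-line dynamic programming with applications to the prediction of RNA secondary structure,'' \emph{J. Algorithms}, 1991.

\bibitem{rigaill} G. Rigaill, ``A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points,'' \emph{J. Soc. Fr. Statist.}, 2015.

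\bibitem{hocking} T. D. Hocking, G. Rigaill, P. Fearnhead, and G. Bourque, ``Constrained dynamic programming and supervised penalty learning algorithms for peak detection in genomic data,'' \emph{J. Mach. Learn. Res.}, 2020.

\bibitem{focus} G. Romano, I. A. Eckley, P. Fearnhead, and G. Rigaill, ``Fast online changepoint detection via functional pruning CUSUM statistics,'' \emph{J. Mach. Learn. Res.}, 2023.

\bibitem{ds} M. Sharir and P. K. Agarwal, \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge Univ. Press, 1995.

\bibitem{sarnak} N. Sarnak and R. E. Tarjan, ``Planar point location using persistent search trees,'' \emph{Commun. ACM}, 1986.

\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{rappaport} D. Rappaport, ``Computing the furthest site Voronoi diagram for a set of discs,'' in \emph{Proc. WADS}, 1989.

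\bibitem{bentley} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, 1980.

\bibitem{ovlworst} M. H. Overmars and J. van Leeuwen, ``Worst-case optimal insertion and deletion methods for decomposable searching problems,'' \emph{Inf. Process. Lett.}, 1981.

\bibitem{preparata} F. P. Preparata, ``An optimal real-time algorithm for planar convex hulls,'' \emph{Commun. ACM}, 1979.

\bibitem{omv} M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, ``Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture,'' in \emph{Proc. STOC}, 2015.

\bibitem{williams} R. Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications,'' \emph{Theoret. Comput. Sci.}, 2005.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, 2001.

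\bibitem{abboudplanar} A. Abboud and S. Dahlgaard, ``Popular conjectures as a barrier for dynamic planar graph algorithms,'' in \emph{Proc. FOCS}, 2016.

\bibitem{avw} J. Alman and V. Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783, 2026.

\bibitem{chan} T. M. Chan, R. Itakura, Z. Ma, and Y. Yu, ``3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized,'' arXiv:2610.42012, 2026.

\bibitem{abbouddynamic} A. Abboud and V. Vassilevska Williams, ``Popular conjectures imply strong lower bounds for dynamic problems,'' in \emph{Proc. FOCS}, 2014.

\end{thebibliography}
\end{document}
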